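# How Fast Can the Ericson Transition Be? Non-Orthogonal Channel Couplings in the Unitary Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** When resonances overlap strongly, an off-diagonal scattering matrix element becomes Gaussian. For orthogonal coupling vectors the known first correction is of order $1/\Xi$, where $2\pi\Xi$ is the sum of the transmission coefficients. We drop orthogonality and ask how small the deviation can be. We use the Heidelberg approach with broken time-reversal invariance, at fixed energy and infinite matrix dimension, and measure the total variation distance to the nearest circular Gaussian. For large $\Xi$ we construct couplings with error at most $e^{-\Xi/C}$, and we prove that no coupling has error below $e^{-C\Xi}$. If all transmission coefficients are at most $\tau<1$, the decay is at best a power of $1/\Xi$. If, in addition, weak channels carry almost all of the total transmission, the best exponent is exactly $\lfloor \pi/(2\arccos\sqrt\tau)\rfloor$.

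*Introduction* — Ericson predicted Gaussian scattering amplitudes for strongly overlapping resonances [1]. Starting from the exact distributions of Ref. [2], Köhnes, Che, Dietz and Guhr derived this limit and its $1/\Xi$ correction for unitary symmetry and many weak channels [3]. Köhnes and Guhr have since treated the other two symmetry classes [4]. The correction in Ref. [3] is proportional to $1-T_a-T_b$, so a choice of transmission coefficients removes it. We ask how many further corrections can be removed.

References [2–4] use orthogonal coupling vectors. A change of channel basis always achieves this [5], but it turns the measured element into a linear combination of many elements. We show that this leaves the Gaussian limit intact and can change the rate of convergence from a power law to an exponential.

*Scattering process* — With $M$ channels and an $N\times N$ Hamiltonian $H$,

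$$S_{ab}=\delta_{ab}-2\pi i\,W_a^\dagger\Big(E-H+i\pi\sum_cW_cW_c^\dagger\Big)^{-1}W_b .$$

We only require the $W_c$ to be linearly independent. The transmission coefficients $T_c\in(0,1]$ are the eigenvalues of $1-\langle S\rangle\langle S\rangle^\dagger$. Let $r$ be the diagonal matrix with entries $r_c=\sqrt{1-T_c}$.

*Heidelberg approach* — We draw $H$ from the GUE and first let $N\to\infty$ at fixed $M$. Then $S$ follows the Poisson kernel [6], which we take as our model. Explicitly, if $\langle S\rangle=V_1rV_2$ with $V_1,V_2$ unitary, then

$$S=V_1\big[r-\sqrt{1-r^2}\,(1-Ur)^{-1}U\sqrt{1-r^2}\,\big]V_2 ,$$

where $U$ is Haar distributed on $\mathrm U(M)$. A *coupling* is a choice of $M$, of a strict contraction $\langle S\rangle$, and of channels $a\ne b$. Up to a constant factor, $S_{ab}-\langle S_{ab}\rangle$ equals

$$X=u^\dagger(1-Ur)^{-1}Uv \tag{1}$$

with unit vectors $u,v$. For orthogonal couplings these are two coordinate vectors.

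Any real $u,v$ with disjoint supports can occur. Take $V_1=V_2^T$ real, with rows $a,b$ proportional to $(1-r^2)^{-1/2}u$ and $(1-r^2)^{-1/2}v$. At $E=0$ this corresponds to a Gram matrix $(W_c^\dagger W_d)$ proportional to $(1-\langle S\rangle)(1+\langle S\rangle)^{-1}$. We call such couplings *separated*. They have $\langle S_{ab}\rangle=0$, and conjugating $U$ by diagonal phases shows that the law of $X$ is rotation invariant.

*Ericson regime and distance from the Gaussian* — Put

$$\gamma=2\pi\Xi=\sum_cT_c,\qquad \delta=\inf_{\kappa>0}d_{\rm TV}(X,G_\kappa),$$

where $G_\kappa$ has density $(\kappa/\pi)e^{-\kappa|\zeta|^2}$ on $\mathbb C$. Because the variance is fitted, $\delta$ measures only the shape of the distribution. Our first goal is its range.

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $\Xi$:*

*(a) Every coupling satisfies $e^{-C\Xi}\le\delta\le C\,\Xi^{-1/2}$.*

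*(b) Some separated coupling has $\delta\le e^{-\Xi/C}$, and some coupling has $\delta\ge\Xi^{-1/2}/C$.*

Our second goal is to show that the fast transition needs nearly ideal channels, and to quantify this.

**Theorem 2.** *Fix $0<\tau<1$, allow only couplings with all $T_c\le\tau$, and set*

$$k(\tau)=\Big\lfloor\frac{\pi}{2\arccos\sqrt\tau}\Big\rfloor .$$

*(a) For large $\Xi$, every such coupling has $\delta\ge \Xi^{-6/\sqrt{1-\tau}}/C_\tau$.*

*(b) Along every sequence with $\Xi\to\infty$ and $\sum_cT_c^2=o(\Xi)$, we have $\liminf\Xi^{k(\tau)}\delta>0$.*

*(c) For all large $\Xi$, some separated coupling has $\sum_cT_c^2\le C_\tau$ and $\delta\le C_\tau\Xi^{-k(\tau)}$.*

The condition in (b) says that weak channels dominate, as in Ref. [3]. The best exponent then jumps from $k$ to $k+1$ at

$$\tau_k=\cos^2\frac{\pi}{2k+2}=\tfrac12,\ \tfrac34,\ 0.853\ldots,\ 0.904\ldots\qquad(k=1,2,3,4).$$

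Below, $C$ may change from line to line, and it may depend on $\tau$ in the proof of Theorem 2. *Exponentially small* means $O(e^{-\gamma/C})$. We write $F[x,t]=(F(x)-F(t))/(x-t)$.

*Logarithmic potential and starting point* — Define

$$P(x)=e^{\Phi(x)}=\prod_c(1+T_cx),\qquad A(x)=\sum_c\frac{|u_c|^2}{1+T_cx},\qquad B(x)=\sum_c\frac{|v_c|^2}{1+T_cx},$$

$$y(x)=x(1+x)A(x)B(x),\qquad m(x)=x\sum_c\frac{\bar u_cv_cr_c}{1+T_cx},$$

$$Q(x)=(\zeta-m(x))(\bar\zeta-\bar m(x))-y(x).$$

Here $\bar m$ has the conjugate coefficients. Separated couplings have $m=0$. We study the potential

$$w(\zeta)=\big\langle\ln|1-X/\zeta|^2\big\rangle .$$

The law of $X$ is $\pi^{-1}\partial_\zeta\partial_{\bar\zeta}(w+\ln|\zeta|^2)$. The potential of $G_\kappa$ is $E_1(\kappa|\zeta|^2)$, where $E_1(x)=\int_x^\infty e^{-t}dt/t$. For a rotation invariant law and $\sigma=|\zeta|^2$, Jensen's formula gives

$$\mathrm{Prob}(|X|^2>\sigma)=-\sigma\,dw/d\sigma . \tag{2}$$

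**Lemma 1.** *Let $u,v$ be any vectors, not necessarily normalized. If $\zeta\neq0$, $x>0$ and $Q(x)=0$, then*

$$w(\zeta)=\int_{-1}^0\frac{dt}{x-t}\,\frac{P(t)}{P(x)}\,\frac{Q[x,t]}{Q'(x)} . \tag{3}$$

For coordinate vectors this is a form of the result of Ref. [2]. The proof is in *Appendix A*. For small $\zeta$, let $x(\zeta)$ be the zero of $Q$ near the origin.

**Lemma 2.** *There is an absolute $\rho>0$ such that, for large $\gamma$ and every coupling, $X$ has on $|\zeta|\le\rho$ the density*

$$p(\zeta)=\frac\gamma\pi\,e^{-\gamma I+J},\qquad I=\frac{\Phi(x(\zeta))}\gamma=|\zeta|^2(1+O(|\zeta|)),\qquad J=O(|\zeta|+\gamma^{-1}). \tag{4}$$

*The functions $\ln(I/\zeta\bar\zeta)$, $J$ and $\gamma e^{\gamma I}(w-E_1(\gamma I))$ are analytic and uniformly bounded in the independent variables $|\zeta|,|\bar\zeta|\le\rho$. They depend continuously on $u,v$.*

The proof is in *Appendix B*. For orthogonal couplings one finds

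$$I=\sigma-\Big(1-T_a-T_b+\frac1{2\gamma}\sum_cT_c^2\Big)\sigma^2+\dots,$$

which reproduces the coefficient of Ref. [3] when weak channels dominate.

*The Gaussian limit and the slowest transition* — Let $p_\gamma$ be the density of $G_\gamma$. On $|\zeta|\le\rho$, Eq. (4) gives

$$(p_\gamma-p)_+\le Cp_\gamma\,(\gamma|\zeta|^3+|\zeta|+\gamma^{-1}).$$

Integrating and adding the Gaussian mass outside the disc yields $d_{\rm TV}(X,G_\gamma)\le C\gamma^{-1/2}$. This is the upper bound in Theorem 1(a). It also shows that the infimum defining $\delta$ is attained, with $\kappa/\gamma\to1$.

**Lemma 3.** *Fix an integer $j\ge1$. If $\gamma\to\infty$ and $\delta=o(\gamma^{-j/2})$, then the Taylor coefficients of $I$ of total degrees $3,\dots,j+2$ tend to zero.*

*Proof.* Use the variable $\sqrt\gamma\,\zeta$ on the unit disc. There the rescaled densities of $X$ and of the optimal Gaussian lie between positive constants. The logarithm of their ratio therefore has $L^1$ norm $O(\delta)$. It differs from its Taylor polynomial of degree $j+2$ by $O(\gamma^{-(j+1)/2})$. All norms on these polynomials are equivalent, so their coefficients are $o(\gamma^{-j/2})$. For $d\ge3$, a coefficient of degree $d$ is $\gamma^{1-d/2}(-I_d+O(1/\gamma))$, where $I_d$ is the corresponding coefficient of $I$. ∎

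The cubic term of $I$ is $-2|\zeta|^2\,\mathrm{Re}(\bar\zeta m'(0))$. Take $T_1=1$, $T_2=1/2$, and rows $a,b$ of $V_1=V_2^T$ equal to $(e_1\pm e_2)/\sqrt2$. Then $m'(0)$ is a nonzero constant, whatever the other channels are. Lemma 3 with $j=1$ gives the slow example of Theorem 1(b). This skewness is akin to the known three-point correlations of elastic amplitudes [7].

*Cancellation of higher order corrections* — We prove Theorem 2, beginning with the lower bounds. Suppose that $\delta=o(\gamma^{-k})$ along a sequence with $\gamma\to\infty$. Each of $A$, $B$ and

$$\frac{\Phi(x)}{\gamma x}=\frac1\gamma\sum_c\int_0^{T_c}\frac{dt}{1+tx}$$

is the average of $1/(1+tx)$ over a probability measure on $[0,\tau]$. Pass to a subsequence along which these measures converge, and $m$ converges near $x=0$. Keep the same letters for the limits, and put $\varphi=\lim\Phi/\gamma$.

By Lemma 3, the limit satisfies $I=|\zeta|^2+O(|\zeta|^{2k+3})$. For small $x>0$ we have $I=\varphi(x)$ on the whole circle $\zeta=m(x)+\sqrt{y(x)}\,e^{i\theta}$. The variation of $|\zeta|^2$ around this circle gives $m=O(x^{k+1})$. Its mean, together with analyticity in $x$, then gives

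$$y/\varphi=1+O(x^{k+1}). \tag{5}$$

We now use the Markov–Krein representation [8]. Every average $F$ of the above kind can be written as

$$F(x)=\exp\Big(-\int_0^\tau\frac{x\,\xi_F(t)}{1+tx}\,dt\Big),\qquad0\le\xi_F\le1 . \tag{6}$$

For a finite sum, $\xi_F$ is an indicator function, because zeros and poles interlace. The general case follows by weak limits. Extend $\xi_F$ by zero. Taking the logarithm of Eq. (5) shows that

$$f=1-\xi_A-\xi_B+\xi_{\varphi/x}$$

is orthogonal on $[0,1]$ to all polynomials of degree less than $k$. Moreover $f\ge-1$ everywhere, and $f=1$ on $(\tau,1]$.

In case (b), take $k=k(\tau)$, so that $\tau<\tau_k$. Here $\varphi=x$, hence $|f|\le1$. Let $U_k$ be the Chebyshev polynomial of the second kind, and put $f_*=\operatorname{sign}U_k(2t-1)$. This function is also orthogonal to polynomials of degree less than $k$, since $\operatorname{sign}\sin((k+1)\theta)$ contains only frequencies divisible by $k+1$.

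The last sign change of $f_*$ is at $\tau_k$. Let $\Pi$ be the monic polynomial vanishing at the other $k-1$ sign changes. Then $(f-f_*)\Pi\ge0$ almost everywhere, with strict inequality just to the left of $\tau_k$. Its integral must vanish, which is a contradiction. This proves (b).

For (a), take $j=\lceil2.5/\sqrt{1-\tau}\,\rceil$ and $k=2j-1\le6/\sqrt{1-\tau}$. The function $\Pi(t)=(\sin j\theta/\sin\theta)^4$, with $t=\cos^2\theta$, is a nonnegative polynomial of degree $k-1$. It is at most $(1-t)^{-2}$, and it is at least $(2j/\pi)^4$ for $1-t\le j^{-2}$. Therefore

$$\int_0^1f\,\Pi\,dt\ \ge\ (2/\pi)^4j^2-\frac1{1-\tau}>0 ,$$

again a contradiction.

For (c), let $k=k(\tau)$. Let $\alpha$ be the law of $(1+\cos\theta)/2$, with $\theta$ uniform on the $k$ points $(2j+1)\pi/k$, $0\le j<k$. It is supported in $[0,\tau]$. Its moments up to order $k-1$ are those of the arcsine law, for which the average of $1/(1+tx)$ is $(1+x)^{-1/2}$. Using $\alpha$ for both $A$ and $B$ thus gives $y=x+O(x^{k+1})$. It remains to compensate for $J$ and for the effect of these channels on $\Phi$.

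For $k\ge3$, let $\mu^*$ be the vector of moments of $\alpha$ of orders $1,\dots,k-2$. It is interior to the convex hull of $\{(t,\dots,t^{k-2}):0<t\le\tau\}$. Otherwise a nonzero polynomial of degree at most $k-2$ would be nonnegative on $[0,\tau]$ and vanish on the support of $\alpha$. Counting interior zeros twice, it would have at least $k-1$ zeros. Hence there are probability measures $\alpha_\mu$ on a fixed finite subset of $(0,\tau]$, with moment vector $\mu$, that depend affinely on $\mu$ in a ball about $\mu^*$.

Use two disjoint groups of channels. In the first, the pairs $(T_c,|u_c|^2)$ are the atoms and weights of $\alpha$. In the second, the pairs $(T_c,|v_c|^2)$ are those of $(1-L/\gamma)\alpha+(L/\gamma)\alpha_\mu$, with zero weights allowed. Move any atom at $0$ to $1/\gamma$. Add $\lceil\gamma^2\rceil$ equal weak channels to reach the total $\gamma$. Then $\sum_cT_c^2=O(1)$.

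The coefficients of $\sigma^2,\dots,\sigma^{k-1}$ in $\gamma I-J$ form the vector

$$L\,\mathcal D(\mu-\mu^*)+O(1)+O(L^2/\gamma).$$

Here $\mathcal D$ is a fixed triangular matrix with diagonal entries $\pm1$, and the $O(1)$ bound is independent of $L$. For a large fixed $L$ and large $\gamma$, Brouwer's theorem gives a $\mu$ at which this vector vanishes. For $k\le2$ nothing has to be tuned, and we take $L=0$.

In all cases the density on a fixed small disc is proportional to

$$\exp\big(-\kappa\sigma+O(\sigma^k+\gamma\sigma^{k+1})\big),\qquad\kappa=\gamma+O(1).$$

The mass outside is exponentially small by Eq. (2) and Lemma 2. Integration gives $\delta=O(\gamma^{-k})$. ∎

*An exponentially fast transition* — We now cancel a number of corrections proportional to $\gamma$. The main difficulty is to keep the weights $|v_c|^2$ positive.

Fix a small absolute $\eta>0$, and put $n=\lfloor\eta^2\gamma\rfloor$ and $\kappa=\gamma-n$. Take two groups of $n$ channels, each with

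$$T_j=\sin^2(\theta_j/2),\qquad\theta_j=\frac{(2j-1)\pi}{2n},\qquad j=1,\dots,n .$$

Together they transmit $n$. Add $\lceil e^\gamma\rceil$ equal weak channels of total transmission $\kappa$, which model uniform absorption. In the variables $s=\sqrt{1+x}$ and $z=(s-1)/(s+1)$,

$$\frac{s}{1+T_jx}=1+2\sum_{l\ge1}z^l\cos l\theta_j,\qquad\prod_{j=1}^n(1+T_jx)=(1+z^{2n})\Big(\frac{1+s}2\Big)^{2n}. \tag{7}$$

Thus $\Phi-\kappa y_0$ is exponentially small on $|x|\le7/8$, where

$$y_0=x+2\varepsilon\ln\frac{1+s}2,\qquad\varepsilon=\frac{2n}\kappa .$$

For two functions $Y,h$, define

$$D_{Y,h}(x,t)=e^{h(x)}\frac{Y[x,t]}{Y'(x)}-e^{h(t)}\frac{Y'(t)}{Y[x,t]} .$$

This vanishes at $x=t$. For a separated coupling and $\sigma=y(x)$, Eq. (3) can be rearranged as

$$\begin{aligned}w-E_1(\kappa y(x))={}&e^{-\kappa y(x)}\int_{-1/2}^0\frac{P(t)\,D_{y,\kappa y-\Phi}(x,t)}{x-t}\,dt\\&+\int_{-1}^{-1/2}\frac{P(t)\,y[x,t]\,dt}{P(x)\,y'(x)\,(x-t)}-E_1\big(\kappa y(x)-\kappa y(-\tfrac12)\big).\end{aligned} \tag{8}$$

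To check this, integrate the second term of $D$ with $y(t)$ as the variable. The next lemma, proved in *Appendix C*, provides a target $Y$ for $y$ that makes the first integral small.

**Lemma 4.** *For small fixed $\eta$ and large $\gamma$ there are an integer $K$ with $\gamma/C\le K<n$ and a function $Y$, analytic on $|x|\le7/8$ and real for real $x$, with $Y(0)=0$, such that the following holds. On this disc, $|Y'-1|\le1/4$, the function $h=\kappa(Y-y_0)$ satisfies $|h|\le1$, and*

$$\Big|x\int_{-1/2}^0\frac{e^{\kappa y_0(t)}D_{Y,h}(x,t)}{x-t}\,dt\Big|\le10^{-K}. \tag{9}$$

*The expansion $Y/x=\sum_lf_lz^l$ satisfies*

$$|f_0-1|+\sum_{l=1}^K|f_l|\le\tfrac12 . \tag{10}$$

Support $u$ on the first group and $v$ on the second, with

$$u_j^2=\frac1n,\qquad v_j^2=\frac1n\sum_{l=0}^Kf_l\cos l\theta_j .$$

These weights are positive by Eq. (10). The norm of $v$ is of order one and does not affect $\delta$. Equation (7) and discrete orthogonality of the cosines give

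$$sA=1+O(z^{2n}),\qquad sB=Y/x+O(z^{K+1}).$$

Hence $y-Y$ has a zero of order at least $K+2$ at $x=0$. It is bounded on $|x|\le7/8$, so by the Schwarz lemma it is exponentially small on $|x|\le4/5$. The same then holds for $\kappa y-\Phi-h$.

Consequently the first integral in Eq. (8) is exponentially small on $|x|=3/4$, by Eq. (9). It is analytic inside this circle, so the bound holds there too. On a sufficiently small fixed complex disc, all three terms of Eq. (8) are now analytic and exponentially small. For the second term we use Eq. (B1), and for the third $y(-1/2)\le-1/4$.

We invert $y$ on that disc and apply Cauchy's estimates and Eq. (2). On a fixed interval $(0,\sigma_0)$, the density of $|X|^2$ then differs from $\kappa e^{-\kappa\sigma}$ by an exponentially small amount. The Gaussian mass beyond $\sigma_0$ is $e^{-\kappa\sigma_0}$, and both laws are rotation invariant. Thus $\delta$ is exponentially small, which completes Theorem 1(b). ∎

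*No transition is faster than exponential* — The obstruction is that the exact potential is single valued around certain circles in the $x$ plane, while the Gaussian potential is not.

Suppose that the lower bound in Theorem 1(a) fails. Then there is a sequence with $\gamma\to\infty$ and $\delta^{1/\gamma}\to0$. Let $\kappa$ be optimal. Call a quantity *tame* if it is $O(e^{C\gamma})$ for some $C$, and *negligible* if it is $O(e^{-L\gamma})$ for every $L$. Write $\approx$ for equality up to a negligible term.

The two-constants theorem gives a propagation principle. If analytic functions on a fixed domain are tame on compact subsets and negligible on a fixed interval, they are negligible on compact subsets. In *Appendix D* we show that, for a small fixed $x_0>0$,

$$w_0(x):=\int_{-1}^0\frac{P(t)\,y[x,t]\,dt}{P(x)\,y'(x)\,(x-t)}\approx E_1(\kappa y(x))+\text{const}\quad\text{on }[x_0,2x_0]. \tag{11}$$

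Put $\Psi=-yw_0'/y'$ and $\Lambda=y'^4(\Psi'+\kappa y'\Psi)$. By propagation we may differentiate Eq. (11). This gives $\Psi\approx e^{-\kappa y}$ and $\Lambda\approx0$ on the interval.

Now $\Lambda$ is a polynomial in $\kappa$, $y$, $y'w_0$ and their derivatives. The functions $P$, $PA$ and $PB$ are entire and bounded by $e^{\gamma|x|}$. By Eq. (B1), $P^3y'w_0$ is analytic on $\mathbb C\setminus[-1,0]$ and tame on its compact subsets. The same therefore holds for $P^j\Lambda$ with a fixed $j$. By propagation, $P^j\Lambda$ is negligible on those subsets.

We next find $R\in[20/19,20]$ such that, on the circle $|x|=R$:

1. the winding number of $y$ is nonzero;
2. $1/C\le|y|\le C$;
3. $1/P$ and $1/y'$ are tame.

By Eq. (6) with $\tau=1$, the winding number is $2-\xi_A(1/R)-\xi_B(1/R)\in\{0,1,2\}$, except for finitely many $R$. The derivation of Eq. (5) also holds for $\tau=1$. With $k=1$ it gives $y''(0)=\Phi''(0)/\gamma+o(1)\ge-1-o(1)$. Hence

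$$\int_0^1(2-\xi_A-\xi_B)\,dt=1+\tfrac12y''(0)\ge\tfrac12-o(1).$$

So property 1 holds for a set of $1/R\in[1/20,19/20]$ of measure at least $1/10$.

For property 2, Eq. (6) expresses $\ln A$ and $\ln B$ as Cauchy integrals in the variable $-1/x$, with densities bounded by one. Their nontangential maximal functions have bounded $L^2$ norm [9]. They are thus at most $C$ outside a set of measure $1/100$. The right half of the circle of radius $1/R$ lies in the right-angled cones at the point $1/R$. The left half has distance at least $1/20$ from $[0,1]$. This gives property 2 outside the exceptional set.

For property 3 we use the minimum modulus theorem [10]. If $F$ is entire and $F(0)=1$, then

$$\ln|F|\ge-C\ln\max_{|x|\le120}|F|$$

on $|x|\le20$, outside discs of total diameter $1/100$. Apply it to $P$ and to $P^3y'$. The excluded values of $1/R$ have total measure at most $3/100$, so a suitable $R$ exists.

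Properties 2 and 3 also hold on the segment $[x_0,R]$. There $P\ge1$, both $A$ and $B$ lie in $[1/(1+x),1]$, and $y'/y\ge1/(x(1+x))$. On the segment and on the circle we therefore have

$$(\Psi e^{\kappa y})'=e^{\kappa y}\Lambda/y'^4\approx0 .$$

Integrating from $x_0$ shows that $\Psi\approx e^{-\kappa y}$ on the whole circle. Since $w_0$ is single valued there,

$$0=-\oint w_0'\,dx=\oint\Psi\,\frac{dy}y\approx\oint e^{-\kappa y}\,\frac{dy}y=2\pi i\times(\text{winding number of }y).$$

This contradicts property 1 and completes Theorem 1. ∎

*Consequences for the cross section* — For separated couplings, $S_{ab}$ has zero mean and a uniform phase independent of its modulus. Then $\delta$ is exactly the total variation distance of $\sigma_{ab}=|S_{ab}|^2$ from the nearest exponential law. Our fast examples are separated. Within this class, the exponential rate and the exponents $k(\tau)$ are therefore optimal for cross sections too, under the same hypotheses. For other couplings, our lower bounds concern the joint law of real and imaginary parts.

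*Conclusion* — In the unitary class, $\Xi\to\infty$ ensures the Gaussian limit for every coupling, but the rate ranges from $\Xi^{-1/2}$ to $e^{-\Theta(\Xi)}$. When weak channels dominate, a cap $\tau<1$ on the transmission coefficients fixes the best power exactly. The cap $0.88$, the antenna transmission in the first paper of Ref. [3], allows $\Xi^{-4}$ and nothing better. These statements are asymptotic, and we make no claim about $\Xi\approx1$. The best constant in the exponent and the time-reversal invariant cases remain open.

## Endmatter

*Appendix A: Derivation of the potential* — Put $\mathcal K=r+vu^\dagger/\zeta$. Then $\det(1-U\mathcal K)=\det(1-Ur)(1-X/\zeta)$. Averaging over the overall phase of $U$ gives $\langle\ln|\det(1-Ur)|\rangle=0$. Hence

$$w=\langle\ln|\det(1-U\mathcal K)|^2\rangle,$$

which depends only on the squared singular values $\lambda_1\ge\dots\ge\lambda_M$ of $\mathcal K$. Such averages were studied in Ref. [11], and Eq. (A2) below is a form of the known reflection distribution [12]. We give a direct proof.

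Write $\det(1+t-t\mathcal K^\dagger\mathcal K)$ as the determinant of $\begin{pmatrix}1+t&t\mathcal K^\dagger\\\mathcal K&1\end{pmatrix}$. This is a rank-two perturbation of the same matrix with $r$ in place of $\mathcal K$. The determinant lemma gives

$$\det(1+t-t\mathcal K^\dagger\mathcal K)=P(t)\det\begin{pmatrix}1-\bar m(t)/\bar\zeta&(1+t)B(t)/\zeta\\tA(t)/\bar\zeta&1-m(t)/\zeta\end{pmatrix}=\frac{P(t)Q(t)}{|\zeta|^2}. \tag{A1}$$

Since $\mathcal K=r$ on $u^\perp$, we have $\lambda_2<1$. Thus $Q(x)=0$ implies $\lambda_1=1+1/x$, and the zero is simple. Put $P_1(t)=\prod_{c\ge2}(1+(1-\lambda_c)t)$. The left side of Eq. (A1) equals $(1-t/x)P_1(t)$, so Eq. (3) is equivalent to

$$\langle\ln|\det(1-U\mathcal K)|^2\rangle=\int_{-1}^0\frac{dt}{x-t}\,\frac{P_1(t)}{P_1(x)} . \tag{A2}$$

Take $\mathcal K=\operatorname{diag}(\sqrt{\lambda_c})$ and let $\lambda_1$ vary freely. A Schur complement gives

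$$\det(1-U\mathcal K)=\det(1-U'\mathcal K')\,(1-\sqrt{\lambda_1}\,Z),$$

where primes delete the first row and column. The variable $Z$ does not depend on $\lambda_1$. It satisfies $|Z|\le1$, since the determinant cannot vanish for $|\lambda_1|<1$. Rotating the first column of $U$ rotates $Z$ and fixes $U'$. So the left side of Eq. (A2) is $\langle\ln_+(\lambda_1|Z|^2)\rangle$. For $\lambda_1<1$ the same symmetry gives

$$\langle|\ln\det(1-U\mathcal K)|^2\rangle=\text{const}+\sum_{n\ge1}\lambda_1^n\,\langle|Z|^{2n}\rangle/n^2 . \tag{A3}$$

We evaluate Eq. (A3) with the hook Schur functions $s_{(i|j)}$, $j<M$, which satisfy [13]

$$\operatorname{tr}F^n=\sum_{i+j+1=n}(-1)^js_{(i|j)}(F),\qquad1+(\alpha+\beta)\sum_{i,j}s_{(i|j)}(\lambda)\,\alpha^i\beta^j=\prod_c\frac{1+\beta\lambda_c}{1-\alpha\lambda_c}.$$

By Schur orthogonality, the left side of Eq. (A3) is $\sum_{i,j}s_{(i|j)}(\lambda)/(n^2s_{(i|j)}(1^M))$, where $n=i+j+1$. Moreover,

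$$\frac1{n^2s_{(i|j)}(1^M)}=\frac{i!\,j!\,(M-1-j)!}{n\,(M+i)!}=\int_0^1\!d\alpha\int_0^\infty\!d\beta\,\frac{\alpha^i\beta^j}{\alpha+\beta}\Big(\frac{1-\alpha}{1+\beta}\Big)^M .$$

For the last equality, integrate by parts with $\alpha\partial_\alpha+\beta\partial_\beta$. This cancels the denominator and leaves $M/n$ times two beta integrals.

All terms are nonnegative, so we may sum under the integral. Extract the coefficient of $\lambda_1^n$, and substitute $\alpha=x/(1+x)$ and $\beta=-t/(1+t)$. The result is

$$\frac{\langle|Z|^{2n}\rangle}{n^2}=\int_0^1d\alpha\,\alpha^{n-1}\int_{-1}^0\frac{dt}{x-t}\,\frac{P_1(t)}{P_1(x)} .$$

The left side also equals $\int_0^1\alpha^{n-1}\langle\ln_+(|Z|^2/\alpha)\rangle\,d\alpha$. Continuous integrable functions on $(0,1)$ are determined by their moments. Taking $\alpha=1/\lambda_1$ proves Eq. (A2). ∎

*Appendix B: Local form of the density* — For $-1<t\le0$ we have $1+T_ct\ge\max(1+t,r_c^2)$. With the Cauchy–Schwarz inequality this gives

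$$|m(t)|^2,\ |y(t)|\le A(t)\le\frac1{1+t},\qquad P(t)\le e^{\gamma t},\qquad P(t)A(t)\le e^{(\gamma-1)t}. \tag{B1}$$

On $|x|\le1/2$, the functions $A$, $B$, $m/x$ and $\Phi/\gamma$ are analytic and bounded by absolute constants. Treat $\zeta,\bar\zeta$ as independent. Choose $\rho_0\le1/4$ so that $-Q[x,t]$ and $\Phi[x,t]/\gamma$ are within $1/4$ of $1$ whenever $|x|,|t|,|\zeta|,|\bar\zeta|\le\rho_0$.

By Rouché's theorem, $Q$ has exactly one zero in $|x|<\rho_0$. It is analytic in $\zeta,\bar\zeta$ and satisfies $x=-\zeta\bar\zeta/Q[x,0]$, so $|x|\le\rho_0/3$. This proves the claims on $I$.

In Eq. (3), split the integral at $-\rho_0$. Split

$$e^{\Phi(x)}E_1(\Phi(x))=\int_{-\infty}^0\frac{e^q\,dq}{\Phi(x)-q}$$

at $q=\Phi(-\rho_0)$. The two outer parts are analytic and exponentially small, by Eq. (B1). Hence

$$e^{\Phi(x)}\big(w-E_1(\Phi(x))\big)=\int_{-\rho_0}^0\frac{P(t)}{x-t}\Big(\frac{Q[x,t]}{Q'(x)}-\frac{\Phi'(t)}{\Phi[x,t]}\Big)dt+O(e^{-\gamma/C}).$$

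The bracket vanishes at $t=x$. So the integral is analytic, and it is $O(1/\gamma)$ because $P(t)\le e^{\gamma t}$. Thus $w=E_1(\gamma I)+e^{-\gamma I}\chi/\gamma$, with $\chi$ analytic and bounded.

Since $E_1(q)+\ln q$ is entire, $w+\ln\zeta\bar\zeta$ is analytic. Differentiating it gives

$$p=\frac\gamma\pi e^{-\gamma I}\Big(\frac{I_\zeta I_{\bar\zeta}}I+\chi\,I_\zeta I_{\bar\zeta}+O(\gamma^{-1})\Big).$$

The bracket is analytic and equals $1+O(|\zeta|+|\bar\zeta|+\gamma^{-1})$. Its logarithm on a smaller polydisc is $J$. Every step is continuous in $u,v$. ∎

*Appendix C: Construction of the target function* — We iterate a map that loses one derivative, for a number of steps proportional to $\gamma$, on shrinking domains. This device comes from exponentially accurate averaging [14]. In this appendix, constants in $O(\cdot)$ are independent of $\eta$, and $\gamma$ is large in terms of $\eta$. Note that $\varepsilon\le3\eta^2$.

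Put $d=1/(\eta^2n)$ and $K=\lfloor1/(4d)\rfloor-1$. For $1\le j\le K+1$, let $\|\cdot\|_j$ be the supremum norm on $\mathcal H_j=\{\operatorname{Re}s>jd\}$. In the variable $x$, each $\mathcal H_j$ contains $\operatorname{Re}x>-15/16$. For $t\in[-1/2,0]$ and $F$ analytic on $\mathcal H_j$, the maximum principle gives

$$(1+|x|)\,|F[x,t]|=O(\|F\|_j). \tag{C1}$$

We have

$$y_0'=1+\frac{\varepsilon}{s(1+s)}=\frac{(s+a_1)(s+a_2)}{s(s+1)}$$

with $a_1,a_2\in(0,1)$. On $\mathcal H_1$ it follows that

$$\ln y_0'=O(\ln\gamma),\qquad|\partial_s\ln y_0'|\le4/d,\qquad|sy_0'|\ge\varepsilon/4,\qquad y_0[x,t]=1+O(\eta^2).$$

For the third bound, take the real part if $|s|\le1$ and use the triangle inequality otherwise.

Let $j\le K$, and let $g$ be analytic on $\mathcal H_j$ and zero at $x=0$, with $\|g\|_j\le\eta$. Define

$$h=\ln\frac{y_0'}{y_0'(0)}+g,\qquad Y=y_0+\frac h\kappa,\qquad(\mathcal Rg)(x)=x\int\frac{D_{Y,h}(x,t)}{x-t}\,d\nu(t).$$

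Here $\nu$ is the probability measure proportional to $e^{\kappa y_0(t)}dt$ on $[-1/2,0]$. It satisfies $\int|t|\,d\nu=O(1/\gamma)$.

On $\mathcal H_{j+1}$, Cauchy's estimate gives $|\partial_sh|\le5/d$. Hence

$$\Big|\frac{Y'}{y_0'}-1\Big|=\frac{|\partial_sh|}{2\kappa|sy_0'|}\le\frac5{nd}=5\eta^2 .$$

Also $Y[x,t]$, $Y'(t)$ and $y_0'(t)$ are all $1+O(\eta^2)$. The possibly large factor $y_0'(x)$ cancels in $e^{h(x)}/Y'(x)$, so

$$D_{Y,h}(x,t)=g(x)-g(t)+O(\eta^2).$$

The remainder vanishes at $x=t$, so Eq. (C1) applies to it. Furthermore,

$$x\,g[x,t]-g(x)=t\,g[x,t]-g(t)=O(\eta|t|).$$

We conclude that $\|g-\mathcal Rg\|_{j+1}=O(\eta^2)\le\eta/20$ for small $\eta$.

The map $g\mapsto g-\mathcal Rg$ is holomorphic and preserves the zero at $x=0$. By Cauchy's estimate along complex lines, it has Lipschitz constant $1/10$ from the ball $\|g\|_j\le\eta/2$ to the norm $\|\cdot\|_{j+1}$. Set $g_1=0$ and $g_{j+1}=g_j-\mathcal Rg_j$. By induction,

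$$\|g_j\|_j\le\eta/20,\qquad\|\mathcal Rg_j\|_{j+1}=\|g_{j+1}-g_j\|_{j+1}\le10^{-j}. \tag{C2}$$

Take $g=g_K$, which is real for real $x$. Then Eq. (9) holds, because $\int_{-1/2}^0 e^{\kappa y_0}dt\le1$. On $|x|\le7/8$ we have $h=O(\eta)$ and $Y'=1+O(\eta^2)$.

It remains to prove Eq. (10). Since $x=4z/(1-z)^2$,

$$\frac Yx-1=-\varepsilon\,\frac{(1-z)^2\ln(1-z)}{2z}+\frac{(1-z)^2}{4z}\,\frac h\kappa .$$

The coefficients of the first term have absolute sum $O(\eta^2)$. For the second, note that $\mathcal H_j$ contains the disc $|z|<e^{-3jd}$. By Parseval's identity and the Cauchy–Schwarz inequality, any $F=\sum F_lz^l$ on $\mathcal H_j$ satisfies

$$\sum_{l\le K+1}|F_l|\le\sqrt{K+2}\;e^{3j/4}\,\|F\|_j .$$

Apply this to $\ln(y_0'/y_0'(0))$ and to each increment in Eq. (C2). Since $e^{3/4}<10$, the second term contributes $O(\sqrt K\ln\gamma/\gamma)=o(1)$ to the sum in Eq. (10). ∎

*Appendix D: Elimination of the function $m$* — We prove Eq. (11), assuming that $\delta$ is negligible. By Lemma 2, $\mathcal E=w-E_1(\kappa|\zeta|^2)$ is analytic and tame on a fixed polydisc. Its derivative $\partial_\zeta\mathcal E$ is the convolution of $1/\zeta$ with the difference of the two laws. Its $L^1$ norm on $|\zeta|\le\rho$ is therefore $O(\delta)$. Since second derivatives are tame, the gradient is uniformly negligible on $|\zeta|\le\rho/2$. There,

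$$w\approx E_1(\kappa|\zeta|^2)+\mathcal E(0). \tag{D1}$$

Fix a small $x_0>0$ and let $x\in[x_0,2x_0]$. Consider the circle $|\zeta-m(x)|^2=y(x)$, with angle $\theta$ measured from the direction of $m(x)$. On it,

$$\kappa|\zeta|^2=q+\Delta\cos\theta,\qquad q=\kappa(y+|m|^2)\asymp\gamma,\qquad\Delta=2\kappa\sqrt y\,|m|\le q/4 .$$

For each $t$, the value $Q(t)$ is affine in $(\cos\theta,\sin\theta)$ on this circle. Thus $Q'(x)$ is affine, and by Eq. (3) so is $Q'(x)w$. Multiply Eq. (D1) by $-Q'(x)$ and average over $\pm\theta$. With a bounded number $a_0$, we find that

$$F(\omega)=(y'(x)+a_0\omega)\,E_1(q+\Delta\omega)$$

is affine on $[-1,1]$ up to a negligible error. It is analytic and bounded on $|\omega|<2$. By propagation, $F''(0)$ and $F'''(0)$ are negligible, uniformly in $x$. But

$$3\Delta E_1''(q)F''(0)-2E_1'(q)F'''(0)=y'(x)\,\Delta^3\,\frac{e^{-2q}}{q^2}\Big(1+\frac2q-\frac1{q^2}\Big).$$

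Hence $\Delta$ is negligible, and so is $m$ on $[x_0,2x_0]$.

The function $Pm$ is entire and tame, so it is negligible on all compact sets. In particular $m'\approx0$ on $[x_0,2x_0]$. By Eq. (B1), $P|m|^2\le|Pm|/\sqrt{1+t}$ on $(-1,0]$, and therefore

$$\int_{-1}^0P\,(|m|+|m|^2)\,dt\approx0 .$$

At $\zeta=m(x)+\sqrt{y(x)}$, Eq. (3) now gives $w\approx w_0(x)$, while $|\zeta|^2\approx y(x)$. Inserting both into Eq. (D1) yields Eq. (11). ∎
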